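# LINKING THEOREMS FOR INDEFINITE FUNCTIONALS WITHOUT WEAK CONTINUITY OF THE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linking theorem of Benci and Rabinowitz is extended to $C^1$ functionals on a Banach space $E_1\oplus E_2$. No compactness, weak continuity or uniform continuity is required of the derivative. For a functional which has the linking geometry and is bounded above on the linking set, a Cerami sequence at or above the linking level is obtained in two cases. In the first, $E_2$ is a Hilbert space, the linking set is the usual bounded cylinder, and the functional splits additively along weakly null sequences in $E_2$. In the second, $E_2$ is reflexive, the cylinder is replaced by an unbounded slab, and the functional is weakly upper semicontinuous along $E_2$. An example shows that the geometry alone does not suffice. The second case is applied to a periodic, subcritical, noncooperative $p$-Laplacian system on $\mathbb R^n$.

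AMS Subject Classifications: 58E05, 49J35, 35J50, 35J92

Key words: indefinite functional, linking, Cerami sequence, deformation, weak upper semicontinuity, noncooperative system.

## SIGNIFICANCE AND EXPLANATION

When a functional has infinitely many increasing and infinitely many decreasing directions, its shape need not force it to have a critical point, even an approximate one. The standard remedy is to require good behavior of the derivative under weak convergence, a requirement which quasilinear problems usually violate. Here it is replaced by either of two conditions on the values of the functional, each with a corresponding linking geometry.

## Introduction

Benci and Rabinowitz [1] found critical points of indefinite functionals on a Hilbert space $E_1\oplus E_2$ with both summands infinite dimensional. Their functionals have the form $\frac12(Lu,u)+b(u)$. The bounded self-adjoint operator $L$ leaves $E_1$ and $E_2$ invariant, and $b$ is weakly continuous and uniformly differentiable on bounded sets, so that $b'$ is compact. Later work replaced this structure by weak continuity of the derivative, usually together with an upper semicontinuity condition. In both settings the hypothesis on the derivative is what produces a deformation to which a degree theory applies.

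Our aim is to construct such deformations with no hypothesis on the derivative beyond norm continuity.

Let $E$ be a real Banach space which is the direct sum of closed subspaces $E_1$ and $E_2$, with projections $P_1$ and $P_2$. Let $B_r$ be the closed ball of radius $r$ about $0$. Given $e\in\partial B_1\cap E_1$, $0<\rho<r_1<\infty$ and $0<r_2\le\infty$, put
$$S=\partial B_\rho\cap E_1,\qquad Q=\{re+w:\ 0\le r\le r_1,\ w\in E_2,\ \|w\|\le r_2\},$$
and let $\partial Q$ be the boundary of $Q$ in $\mathbb Re\oplus E_2$. Thus $Q$ is a cylinder if $r_2<\infty$. If $r_2=\infty$, it is a slab with $\partial Q=E_2\cup(r_1e+E_2)$.

A *Cerami sequence* at level $c$ for $f\in C^1(E,\mathbb R)$ is a sequence such that $f(u_m)\to c$ and $(1+\|u_m\|)\|f'(u_m)\|\to0$. Omitting the factor $1+\|u_m\|$ gives a *Palais–Smale sequence*. Consider the following conditions.

$(f_1)$ For some $\alpha\in\mathbb R$, $f\ge\alpha$ on $S$ and $f\le\alpha$ on $\partial Q$. Moreover $M=\sup_Qf<\infty$.

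$(f_2)$ If $v_m\to v$ in $E$ and $w_m\rightharpoonup0$ in $E_2$, then $f(v_m+w_m)-f(w_m)\to f(v)-f(0)$.

$(f_3)$ If $v_m\to v$ in $E$ and $w_m\rightharpoonup0$ in $E_2$, then $\limsup f(v_m+w_m)\le f(v)$.

**Theorem 0.1:** *Let $f\in C^1(E,\mathbb R)$ satisfy $(f_1)$. Suppose that either*

*(a) $E_2$ is a Hilbert space in the norm of $E$, $r_2<\infty$, and $(f_2)$ holds; or*

*(b) $E_2$ is reflexive, $r_2=\infty$, and $(f_3)$ holds.*

*Then $f$ has a Cerami sequence at some level $c\in[\alpha,M]$. In particular, if every Cerami sequence at a level in $[\alpha,M]$ has a convergent subsequence, then $f$ has a critical value in $[\alpha,M]$.*

**Remarks 0.2:** (i) Condition $(f_2)$ is a splitting property of the type introduced by Brezis and Lieb [2]. It holds on a Hilbert space if $f(u)=\frac12(Lu,u)+b(u)$, with $L$ any bounded self-adjoint operator and $b$ weakly sequentially continuous. Indeed, the cross term $(Lv_m,w_m)$ tends to $0$. Thus (a) requires neither invariance of the splitting under $L$, nor uniform differentiability of $b$, nor compactness of $b'$.

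Under the hypotheses of [1, Theorem 0.1], our sequence is bounded and $b'$ carries weak convergence to strong convergence. Along a subsequence $u_m\rightharpoonup u$, so $Lu_m=f'(u_m)-b'(u_m)$ converges strongly to $Lu$. Hence $f'(u)=0$ and $f(u)=c$, and that theorem is recovered.

(ii) Write $u_m\xrightarrow{\tau}u$ if $P_1u_m\to P_1u$ and $P_2u_m\rightharpoonup P_2u$. Condition $(f_2)$ also holds if $u_m\xrightarrow{\tau}u$ implies $f'(u_m)\to f'(u)$ weak\*. In that case the functionals $f'(w_m+tv_m)$, $0\le t\le1$, are uniformly bounded, as one sees by taking $t_m\to t$. Dominated convergence then applies to
$$f(v_m+w_m)-f(w_m)=\int_0^1f'(w_m+tv_m)v_m\,dt.$$

(iii) Condition $(f_3)$ is upper semicontinuity under $\tau$-convergence. It holds for $f(u)=\Phi(P_1u)-\Psi(u)$ with $\Phi$ continuous and $\Psi$ weakly lower semicontinuous. In applications one usually shows that $f\le\alpha$ on $E_2$ and outside a bounded part of the half space $\{re+w: r\ge0,\ w\in E_2\}$. Together with $(f_3)$ and reflexivity, this gives the upper bounds in $(f_1)$ for $r_2=\infty$ and large $r_1$.

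(iv) No gap between $\sup_{\partial Q}f$ and $\inf_Sf$ is assumed.

Several extensions of [1] precede this one. Rabinowitz [3, Theorem 5.29] retains the invariant splitting and assumes that $b'$ is compact. This implies that $b$ is weakly sequentially continuous, and hence implies $(f_2)$. Kryszewski and Szulkin [4] dispense with the special form of $f$. They assume both $\tau$-upper semicontinuity of $f$ and weak sequential continuity of $f'$, which imply $(f_3)$ and $(f_2)$ respectively. Hypotheses of these two kinds also underlie the Banach space theory of Bartsch and Ding [5] and the saddle point theorem of Colin and Songo [6].

Chen and Wang [7] and Bernini and Bieganowski [8] replace semicontinuity by an upper bound for $f$ on a $\tau$-neighborhood of $0$; see [9] for a recent survey. Schechter [10], [11] states linking and sandwich theorems whose structural hypothesis is a weak continuity of $f'$. All of [4]–[11] require some weak continuity of the derivative. The other approaches known to us use a compactness condition for Galerkin approximations, as in [12], or a monotonicity or unique maximum property which permits a reduction, as in [13], [14]. Theorem 0.1 uses none of these.

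The proof keeps the deformed set below a moving barrier. The barrier contains a small multiple of a norm with the Kadec–Klee property, and this forces the set of contact to be norm compact. On that set ordinary continuity of $f'$ is enough. Perturbing a map according to the derivative on its maximum set is an idea taken from the proofs of the mountain pass theorem in [15], [16]. The passage from weak to strong convergence through convergence of energies appears as a hypothesis in [14]. In case (a) a second argument is needed. It shows that the geometry itself forces upper semicontinuity on a thinner cylinder.

In §1 we derive Theorem 0.1 from a more general result, Theorem 1.2, which also gives versions for the half ball used in [4], [7], [8] and for saddle points. The examples in §2 show that $(f_1)$ alone is insufficient and that case (a) is strictly more general than the structural hypotheses just described. Case (b) is applied to a quasilinear system in §3.

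## §1. The abstract theorems.

We first fix the class of deformations and the associated notion of linking. Throughout, $Y$ is a closed reflexive subspace of $E$.

For a weakly compact set $A\subset Y$, let $X$ be the space of maps $k:A\to E$ which are continuous from the weak topology to the norm topology. It is a Banach space in the supremum norm. A *deformation* of $A$ is a family
$$h_t(u)=u+k_t(u),\qquad 0\le t\le T,$$
where $t\mapsto k_t$ is continuous into $X$ and $k_0=0$. The map $(t,u)\mapsto k_t(u)$ is then continuous and has compact range.

Let $Q\subset Y$ be weakly closed and let $S\subset E$. Boundaries of subsets of $Y$ are taken in the norm topology of $Y$. We say that $S$ and $\partial Q$ *link* if the following holds with $A=Q\cap B_R$ for all sufficiently large $R$: every deformation of $A$ with $h_t(\partial A)\cap S=\emptyset$ for all $t\in[0,T]$ satisfies $h_T(A)\cap S\neq\emptyset$.

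The degree argument in the next lemma is that of [1, Lemmas 1.1 and 1.3].

**Lemma 1.1:** *Let $E_2$ be reflexive. In each of the following cases, $S$ and $\partial Q$ link and $\operatorname{dist}(S,\partial Q)>0$.*

*(i) $Y=\mathbb Re\oplus E_2$, $S=\partial B_\rho\cap E_1$, and $Q$ is a closed convex subset of $\{re+w:r\ge0,\ w\in E_2\}$ having $\rho e$ in its interior.*

*(ii) $Y=E_2$, $S=E_1$, and $Q$ is a closed convex subset of $Y$ having $0$ in its interior.*

Proof: In case (i), take $R>\rho$ and define $\Theta_t:A\to Y$ by
$$\Theta_t(u)=(\|P_1h_t(u)\|-\rho)e+P_2h_t(u).$$
This is a homotopy of compact perturbations of the identity. It vanishes exactly where $h_t(u)\in S$, and $\Theta_0(u)=u-\rho e$. If it has no zeros on $\partial A$, its Leray–Schauder degree on the interior of $A$ is $1$ for all $t$, so $\Theta_T$ has a zero. For $u=re+w\in Q$ and $z\in S$ we have
$$\|u-\rho e\|\le|r-\rho|+\|w\|\le(\|P_1\|+\|P_2\|)\,\|u-z\|,$$
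which gives the assertion about the distance.

In case (ii), use $\Theta_t=P_2h_t$ and the inequality $\|u\|\le\|P_2\|\,\|u-z\|$ for $u\in E_2$, $z\in E_1$. ∎

Now let $f\in C^1(E,\mathbb R)$. A function $\varphi:Q\to\mathbb R$ will be called a *barrier* on $Q$ if
$$\limsup\,[f(u_m+v_m)-\varphi(u_m)]\le f(u+v)-\varphi(u)$$
whenever $u_m\rightharpoonup u$ in $Q$ and $v_m\to v$ in $E$. The maximum and the minimum of two barriers are barriers. So are a barrier plus a constant and the restriction of a barrier to a weakly closed subset.

**Theorem 1.2:** *Let $f\in C^1(E,\mathbb R)$, let $Q\subset Y$ be weakly closed, and let $S\subset E$. Assume:*

$(g_1)$ *$S$ and $\partial Q$ link, and $\operatorname{dist}(S,\partial Q)>0$;*

$(g_2)$ *$f\ge\alpha$ on $S$, and $M=\sup_Qf<\infty$;*

$(g_3)$ *there is a barrier $\varphi\ge f$ on $Q$ with $\varphi\le\alpha$ on $\partial Q$;*

$(g_4)$ *the constants are barriers on $Q$.*

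*If $Q$ or $S$ is bounded, then $f$ has a Cerami sequence at a level $c\in[\alpha,M]$. If instead $\operatorname{dist}(u,S)\to\infty$ as $\|u\|\to\infty$ in $Q$, then $f$ has a Palais–Smale sequence at such a level.*

The main step is the following deformation theorem. It says that, in the absence of almost critical points, a weakly compact set can be kept below any barrier which moves slowly enough. To treat both kinds of sequences together, fix $\kappa\in\{0,1\}$ and put $N(v)=1+\kappa\|v\|$.

**Theorem 1.3:** *Let $f\in C^1(E,\mathbb R)$, let $A\subset Y$ be weakly compact, and let $\lambda,\varepsilon,T>0$. Let $\varphi_t:A\to[a,b]$, $0\le t\le T$, be barriers such that $f\le\varphi_0$ and $|\varphi_t-\varphi_s|\le\lambda|t-s|$ on $A$. Suppose that*
$$N(v)\|f'(v)\|>2\lambda\qquad\text{whenever } a\le f(v)\le b+\varepsilon .$$
*Then there is a deformation $h$ of $A$ such that, for $u\in A$ and $0\le s\le t\le T$,*

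1° $f(h_t(u))\le\varphi_t(u)+\varepsilon$,

2° $\|h_t(u)-h_s(u)\|\le\int_s^tN(h_r(u))\,dr$.

Proof: We note first a consequence of 2°. The function $n(t)=N(h_t(u))$ is Lipschitz with $|n'|\le\kappa n$ almost everywhere. Therefore
$$\exp(-\kappa t)N(u)\le N(h_t(u))\le\exp(\kappa t)N(u).\tag{1.4}$$

By Troyanski's theorem [17], every reflexive Banach space has an equivalent locally uniformly convex norm. (A Hilbert norm is already of this kind.) Let $p$ be such a norm on $Y$, scaled so that $p\le\varepsilon$ on $A$. Then $p$ is weakly lower semicontinuous. Moreover $u_m\rightharpoonup u$ and $p(u_m)\to p(u)$ together imply $u_m\to u$.

Call a pair $(t,k)\in[0,T]\times X$ *admissible* if
$$f(u+k(u))\le\varphi_t(u)+p(u)\qquad\text{for all }u\in A.\tag{1.5}$$
Its *contact set* $K$ consists of those $u$ for which equality holds. The pair $(0,0)$ is admissible.

**Step 1: Compactness.** Let $(t,k)$ be admissible. Suppose that $t_m\to t$, $k_m\to k$ in $X$, $u_m\in A$, and
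$$f(u_m+k_m(u_m))\ge\varphi_{t_m}(u_m)+p(u_m).$$
We claim that a subsequence of $(u_m)$ converges in norm to a point of $K$.

Pass to a subsequence with $u_m\rightharpoonup u\in A$. Then $k_m(u_m)\to k(u)$ in norm. Since $\varphi_{t_m}\to\varphi_t$ uniformly and $\varphi_t$ is a barrier,
$$\begin{aligned}\limsup p(u_m)&\le\limsup\,[f(u_m+k_m(u_m))-\varphi_t(u_m)]\\&\le f(u+k(u))-\varphi_t(u)\le p(u)\le\liminf p(u_m).\end{aligned}$$
Equality holds throughout. Hence $u\in K$ and $p(u_m)\to p(u)$, so $u_m\to u$. Taking $t_m=t$ and $k_m=k$ shows in particular that $K$ is norm compact.

**Step 2: Continuation for a short time.** Let $(t,k)$ be admissible with $t<T$, and write $h(u)=u+k(u)$. We construct $V\in X$ such that
$$\|V(u)\|\le\tfrac12N(h(u))\ \text{ on }A,\qquad f'(h(u))V(u)>\lambda\ \text{ on }K.\tag{1.6}$$
If $K$ is empty, take $V=0$. Otherwise, for each $u\in K$ we have $a\le f(h(u))\le b+\varepsilon$. So there is $z_u\in E$ with $\|z_u\|<\frac12N(h(u))$ and $f'(h(u))z_u>\lambda$. Put
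$$O_u=\{y\in A:\ \|z_u\|<\tfrac12N(h(y))\}\ \setminus\ \{y\in K:\ f'(h(y))z_u\le\lambda\}.$$
The first set is weakly open in $A$, since $h$ is weakly continuous and $N$ is weakly lower semicontinuous. The second is norm compact by Step 1, and hence weakly closed. Thus $O_u$ is a weak neighborhood of $u$ in $A$.

Cover $K$ by finitely many of these sets, $O_{u_1},\dots,O_{u_l}$. Since $A$ is compact Hausdorff in the weak topology, there are weakly continuous functions $\theta_j:A\to[0,1]$, vanishing outside $O_{u_j}$, with $\sum\theta_j\le1$ on $A$ and $\sum\theta_j=1$ on $K$. Then $V=\sum\theta_jz_{u_j}$ satisfies (1.6).

We claim that $(t+s,k-sV)$ is admissible for all sufficiently small $s\ge0$. If not, there are $s_m\downarrow0$ and $y_m\in A$ such that
$$f(h(y_m)-s_mV(y_m))>\varphi_{t+s_m}(y_m)+p(y_m)\ge f(h(y_m))-\lambda s_m,\tag{1.7}$$
where the second inequality comes from (1.5). By the first inequality and Step 1, we may assume that $y_m\to y\in K$ in norm. By (1.7) and the mean value theorem, there are $\xi_m\in(0,s_m)$ with
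$$f'\big(h(y_m)-\xi_mV(y_m)\big)V(y_m)<\lambda .$$
The points at which $f'$ is evaluated converge in norm to $h(y)$, and $V(y_m)\to V(y)$. Hence $f'(h(y))V(y)\le\lambda$, contrary to (1.6).

**Step 3: Continuation to $T$.** Consider all continuous paths $t\mapsto k_t\in X$, each defined on some interval $[0,t_*]\subset[0,T]$, such that $k_0=0$, every $(t,k_t)$ is admissible, and 2° holds. Order them by extension. The path with $t_*=0$ is one of them.

By 2° and (1.4), all these paths are Lipschitz with constant $\exp(T)\sup_AN$. The union of a chain therefore extends continuously to a closed interval. Both (1.5) and 2° pass to the limit for each fixed $u$. By Zorn's lemma there is a maximal path.

Suppose that it ends at $t_*<T$. Apply Step 2 to $(t_*,k_{t_*})$, and put $k_{t_*+s}=k_{t_*}-sV$ for small $s\in[0,1]$. By (1.6),
$$N(h_{t_*+s}(u))\ge N(h_{t_*}(u))-\|V(u)\|\ge\|V(u)\|,$$
so the extended path still satisfies 2°. This contradicts maximality. Thus $t_*=T$, and 1° follows from (1.5). ∎

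**Proof of Theorem 1.2:** Take $\kappa=1$ if $Q$ or $S$ is bounded, and $\kappa=0$ otherwise. In every case $S$ misses $Q\cap\partial B_R$ for large $R$. Applying $(g_1)$ to the identity deformation gives $Q\cap S\neq\emptyset$, so $M\ge\alpha$.

If the required sequence does not exist, there is $\lambda>0$ such that
$$N(v)\|f'(v)\|>2\lambda\qquad\text{whenever }\alpha-\lambda\le f(v)\le M+\lambda.\tag{1.8}$$
Put $T=(M-\alpha+\lambda)/\lambda\ge1$ and
$$\varphi_t=\max\big\{\alpha-\lambda,\ \min\{\varphi,M\}-\lambda t\big\},\qquad0\le t\le T.\tag{1.9}$$
By $(g_3)$ and $(g_4)$, these are barriers with values in $[\alpha-\lambda,M]$. They satisfy $f\le\varphi_0$, $|\varphi_t-\varphi_s|\le\lambda|t-s|$ and $\varphi_T\equiv\alpha-\lambda$.

Choose $R$ so large that the linking property holds for $A=Q\cap B_R$, and so that no deformation satisfying 2° can bring a point of $Q\cap\partial B_R$ to $S$ by time $T$. This is possible in each case:

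- If $Q$ is bounded, then $Q\cap\partial B_R$ is empty for large $R$.
- If $S$ is bounded, it suffices by (1.4) that $\exp(-T)(1+R)>1+\sup_{z\in S}\|z\|$.
- If $\kappa=0$, points move a distance at most $T$, so it suffices that $\operatorname{dist}(Q\cap\partial B_R,S)>T$.

Next choose $t_0\in(0,1)$ with $t_0\exp(T)(1+R)<\operatorname{dist}(S,\partial Q)$. Let $h$ be the deformation of $A$ given by Theorem 1.3 with $\varepsilon=\lambda t_0/2$.

Let $u\in A\cap\partial Q$. For $t\le t_0$, 2° and (1.4) show that $h_t(u)\notin S$. For $t\ge t_0$, we have $\varphi_t(u)\le\alpha-\lambda t_0$. Then 1° gives $f(h_t(u))<\alpha$, and again $h_t(u)\notin S$.

Since $\partial A\subset\partial Q\cup\partial B_R$, the set $h_t(\partial A)$ misses $S$ for all $t$. Consequently $h_T(A)$ meets $S$. But on $h_T(A)$ we have $f\le\alpha-\lambda+\varepsilon<\alpha$, which contradicts $(g_2)$. ∎

In case (a) of Theorem 0.1, hypothesis $(g_4)$ is not assumed. The next result shows that it can always be achieved by shrinking the cylinder. For $\sigma>0$ write
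$$Q(\sigma)=\{re+w:\ 0\le r\le r_1,\ w\in B_\sigma\cap E_2\}.$$

**Proposition 1.10:** *Let $E_2$ be a Hilbert space, $0\le\rho\le r_1$, $0<r_2<\infty$, and $f(\rho e)\ge\alpha$. Let $\varphi\ge f$ be a barrier on $Q(r_2)$ such that $\varphi(u)\le\alpha$ when $\|P_2u\|=r_2$. Then there is $\sigma\in(0,r_2]$ such that $\varphi(u)\le\alpha$ when $\|P_2u\|=\sigma$, and such that the constants are barriers on $Q(\sigma)$.*

Proof: We may assume $E_2\ne\{0\}$. For $0\le s\le r_2^2$ put
$$\mu(s)=\sup\{\varphi(u):\ u\in Q(r_2),\ \|P_2u\|^2=s\}.$$
Then $\mu(r_2^2)\le\alpha$. Since $\varphi\ge f$ and $f$ is continuous at $\rho e$, we also have $\mu(0)\ge\alpha$ and $\liminf_{s\to0}\mu(s)\ge\alpha$.

Call $\ell>0$ *bad* if there are $d>0$, $z_m\to z$ in $E$, and $w_m\rightharpoonup0$ in $E_2$ such that
$$\|w_m\|^2\to\ell,\qquad f(z_m+w_m)\ge f(z)+d.$$
We claim that in this case
$$\mu(s+\ell)\ge\mu(s)+d\qquad\text{for }0\le s\le r_2^2-\ell.\tag{1.11}$$
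Let $u=re+y\in Q(r_2)$, with $y\in E_2$ and $\|y\|^2=s$. Since $E_2$ is a Hilbert space, $\|y+w_m\|^2\to s+\ell$. For large $m$ we can therefore choose $t_m\to1$ such that
$$u_m=re+t_m(y+w_m)\in Q(r_2),\qquad\|P_2u_m\|^2=s+\ell.$$
Then $u_m\rightharpoonup u$, and $v_m=z_m+w_m-u_m$ converges in norm to $z-u$. The barrier property gives
$$f(z)+d-\mu(s+\ell)\le\limsup\,[f(z_m+w_m)-\varphi(u_m)]\le f(z)-\varphi(u).$$
Taking the supremum over $u$ proves (1.11).

Now define numbers $s_j$, beginning with $s_0=r_2^2$. If there is no bad $\ell\le s_j$, stop. Otherwise choose one, and let $s_{j+1}\in[0,\ell)$ be the remainder of $s_j$ on division by $\ell$. Then $s_{j+1}<s_j/2$, and repeated use of (1.11) gives $\mu(s_{j+1})<\mu(s_j)$. Thus $\mu(s_j)\le\mu(s_1)<\alpha$ for $j\ge1$. In view of the behavior of $\mu$ at $0$, no $s_j$ vanishes and the process must stop.

Let $\sigma^2$ be the last $s_j$. Then $\mu(\sigma^2)\le\alpha$, and no $\ell\le\sigma^2$ is bad.

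Suppose that the constants are not barriers on $Q(\sigma)$. Then there are $u_m\rightharpoonup u$ in $Q(\sigma)$, $v_m\to v$ and $d>0$ with $f(u_m+v_m)\ge f(u+v)+d$. Put
$$w_m=P_2(u_m-u),\qquad z_m=u_m+v_m-w_m.$$
Then $w_m\rightharpoonup0$. Also $z_m\to u+v$ in norm, because the $P_1u_m$ lie on a line. Along a subsequence,
$$\|w_m\|^2\to\ell=\lim\|P_2u_m\|^2-\|P_2u\|^2\le\sigma^2.$$
Continuity of $f$ excludes $\ell=0$. So $\ell$ is bad, a contradiction. ∎

**Proof of Theorem 0.1:** Let $Y=\mathbb Re\oplus E_2$. Suppose that $u_m\rightharpoonup u$ in $Y$ and $v_m\to v$ in $E$, and put $w_m=P_2(u_m-u)$. As above, $w_m\rightharpoonup0$ and $u_m-w_m\to u$ in norm.

In case (a), $(f_2)$ gives
$$f(u_m+v_m)=f(u+v)+f(w_m)-f(0)+o(1).\tag{1.12}$$
Subtracting the same relation with $v_m=v=0$ shows that $f$ itself is a barrier on every weakly closed subset of $Y$. Apply Proposition 1.10 with $\varphi=f$. The two ends of $Q(\sigma)$ lie in $\partial Q$, so $f\le\alpha$ on all of $\partial Q(\sigma)$. By Lemma 1.1 (i), Theorem 1.2 applies to $S$ and $Q(\sigma)$.

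In case (b), $(f_3)$ gives $(g_4)$. It follows that every weakly lower semicontinuous function on $Q$ is a barrier. Put $\varphi=\alpha$ on $\partial Q$ and $\varphi=M$ on $Q\setminus\partial Q$. This function is weakly lower semicontinuous, since the boundary of the slab is weakly closed and $M\ge f(\rho e)\ge\alpha$. So $(g_3)$ holds. Since $S$ is bounded, Lemma 1.1 (i) and Theorem 1.2 give the result. ∎

**Remark 1.13:** The boundary of a bounded cylinder is weakly dense in the cylinder when $\dim E_2=\infty$, so the barrier used in case (b) is available only for the slab. We do not know whether $(f_1)$ and $(f_3)$ suffice when $r_2<\infty$. Also, Theorem 1.2 concerns subsets of a linear subspace, and is not claimed to contain the version for general manifolds in [1, Theorem 1.4].

The half ball can be treated as follows.

**Corollary 1.14:** *Let $E$ be a Hilbert space, $E_2=E_1^\perp$, $R>\rho$, $S=\partial B_\rho\cap E_1$, and*
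$$Q=\{re+w:\ r\ge0,\ w\in E_2,\ \|re+w\|\le R\}.$$
*Let $f\in C^1(E,\mathbb R)$ satisfy $(f_2)$, with $f\ge\alpha$ on $S$ and $f\le\alpha$ on $\partial Q$. Suppose that either*

*(i) $f\le f(0)$ on $B_R\cap E_2$; or*

*(ii) there is a constant $C$ such that $\limsup f(w_m)\le C$ for every weakly null sequence in $E_2$.*

*Then $\sup_Qf<\infty$, and $f$ has a Cerami sequence at a level $c\in[\alpha,\sup_Qf]$.*

Proof: As before, $\varphi=f$ satisfies $(g_3)$. It suffices to prove $(g_4)$, since this also bounds $f$ above on the weakly compact set $Q$. By (1.12), we must show that $\limsup f(w_m)\le f(0)$ when $u_m\rightharpoonup u$ in $Q$ and $w_m=P_2(u_m-u)$.

In case (i), note that $\limsup\|w_m\|\le R$, and choose $t_m\to1$ with $t_mw_m\in B_R$. Condition $(f_2)$ gives $f(w_m)-f(t_mw_m)\to0$, and the assertion follows.

In case (ii), suppose that $f(w_m)\to f(0)+d$ along a subsequence, with $d>0$. By $(f_2)$ there are $j(m)\ge m$ such that
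$$|f(w_m+w_{j(m)})-f(w_m)-d|<1/m.$$
The sequence $w_m+w_{j(m)}$ is weakly null, and along it $f$ tends to $f(0)+2d$. Repeating this construction contradicts (ii). ∎

Condition (ii) follows from the semicontinuity assumed in [4]. It also follows from the bound on a $\tau$-neighborhood of $0$ assumed in [7], [8]. Under either hypothesis, therefore, weak continuity of $f'$ can be weakened to $(f_2)$.

The corresponding saddle point theorem is an equally direct consequence.

**Theorem 1.15:** *Let $f\in C^1(E,\mathbb R)$ satisfy $f\ge\alpha$ on $E_1$.*

*(a) Suppose that $E_2$ is a Hilbert space, $(f_2)$ holds, $f\le\alpha$ on $\partial B_R\cap E_2$ for some $R>0$, and $M=\sup_{B_R\cap E_2}f<\infty$. Then $f$ has a Cerami sequence at a level in $[\alpha,M]$.*

*(b) Suppose that $E_2$ is reflexive, $(f_3)$ holds, and $M=\sup_{E_2}f<\infty$. Then $f$ has a Palais–Smale sequence at a level in $[\alpha,M]$.*

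Proof: Take $Y=E_2$ and $S=E_1$, and use Lemma 1.1 (ii). For (a), apply Proposition 1.10 with $\rho=r_1=0$, $r_2=R$ and $\varphi=f$, and then Theorem 1.2 with $Q=B_\sigma\cap E_2$. For (b), apply the last assertion of Theorem 1.2 with $Q=E_2$, $\partial Q=\emptyset$ and $\varphi\equiv M$. ∎

## §2. Two examples.

The first example shows that $(f_2)$ and $(f_3)$ cannot simply be omitted from Theorem 0.1. It rests on the familiar failure of Brouwer's fixed point theorem in infinite dimensions.

**Example 2.1:** *There is a $C^\infty$ functional on a separable Hilbert space which satisfies $(f_1)$ for every $r_2\in[6,\infty]$, with $\sup_{\partial Q}f<\inf_Sf$, and for which $\|f'\|\ge\frac13$ everywhere.*

Let $H=L^2(\mathbb R)$, and let $\zeta\in C_0^\infty(\mathbb R)$ have norm $1$ in $H$. The curve $\gamma(s)=\zeta(\cdot-s)$ is smooth, and $\gamma(s)\rightharpoonup0$ as $s\to\infty$. For each $y\in H$ there is thus a number $s_y$ such that
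$$|(y',\gamma(s))|<\tfrac12\qquad\text{if } s\ge s_y\text{ and }\|y'-y\|<\tfrac14 .$$
Take a locally finite $C^\infty$ partition of unity $(\theta_i)$ on $H$, with $\theta_i$ supported in the open ball of radius $\frac14$ about a point $y_i$. Define
$$g(y)=\gamma\Big(\sum_i\theta_i(y)s_{y_i}\Big).$$
The argument of $\gamma$ is at least $s_{y_i}$ for some $i$ with $\theta_i(y)>0$. Hence $g$ is smooth, $\|g(y)\|=1$, and $|(y,g(y))|<\frac12$.

On $E=\mathbb R\times H\times H$, with $E_1=\{z=0\}$ and $E_2=\{t=0,\ x=0\}$, put
$$f(t,x,z)=\tfrac12t^2-\tfrac1{256}t^4+\tfrac12\|x\|^2-\tfrac12\|z\|^2+(x,g(x+z)).$$
Take $e=(1,0,0)$, $\rho=4$ and $r_1=12$. On $S$ we have $f\ge8-1-4=3$. On $Q$ we have
$$f=\tfrac12t^2-\tfrac1{256}t^4-\tfrac12\|z\|^2\le16-\tfrac12\|z\|^2,$$
and $f\le0$ on $\partial Q$ when $r_2\ge6$. On the other hand, with $\xi=g(x+z)$,
$$f'(t,x,z)(0,\xi,-\xi)=(x+z,\xi)+1>\tfrac12 .$$
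Therefore $\|f'\|\ge1/(2\sqrt2)>\frac13$.

The second example satisfies Theorem 0.1 (a) although its derivative is unbounded on a bounded set.

**Example 2.2:** Let $E_1=E_2=\ell^2$, with standard basis $(\delta_k)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ near $0$ and $\chi(1)=1$. Put
$$b(w)=\sum_{k\ge2}k^{-2}\chi(w_k)\sin(k^3w_1).$$
The sum is locally finite, so $b$ is smooth. It also converges uniformly, so $b$ is weakly continuous, and $|b|<1$. Define
$$f(x,w)=\tfrac12\|x\|^2-\tfrac14\|x\|^4-\tfrac12\|w\|^2+\tfrac1{16}\sum_kw_k^4+\tfrac18b(w).$$
With $\rho=1$ and $r_1=r_2=2$, we have $f=\frac14$ on $S$, $f\le\frac18$ on $\partial Q$, and $f\le\frac38$ on $Q$. Condition $(f_2)$ follows from Remark 0.2 (i) and the Brezis–Lieb lemma [2] applied to $\sum w_k^4$.

However, $\partial f/\partial w_1(0,\delta_k)=k/8$ for $k\ge2$. Thus $f'$ is neither weakly sequentially continuous along $E_2$ nor the sum of a bounded linear map and a compact map. Moreover $f(0,t\delta_k)=t^4/16-t^2/2$ for $k\ge2$. So $(f_3)$ fails, and $f$ is unbounded above on every $\tau$-neighborhood of $0$.

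## §3. An application to a quasilinear elliptic system.

A noncooperative semilinear system on a bounded domain serves as the model problem in [1, §2]. Case (b) of Theorem 0.1 allows a direct treatment of its quasilinear analogue on the whole space:
$$\begin{cases}-\Delta_pv+|v|^{p-2}v=F_v(x,v,w),\\ \ \ \ \Delta_pw-|w|^{p-2}w=F_w(x,v,w),\end{cases}\qquad x\in\mathbb R^n.\tag{3.1}$$
Here $\Delta_pv=\operatorname{div}(|\nabla v|^{p-2}\nabla v)$, and we write $u=(v,w)$. For multiplicity results on systems of this type, see [18].

**Theorem 3.2:** *Let $1<p<n$ and $p<s<np/(n-p)$. Suppose that $F\in C^1(\mathbb R^n\times\mathbb R^2,\mathbb R)$ has period $1$ in each $x_i$, and that there are $a_1,a_2>0$ and $\nu>p$ such that*

$(F_1)$ $\ |F_u(x,u)|\le a_1|u|^{s-1}$,

$(F_2)$ $\ F_u(x,u)\cdot u\ge\nu F(x,u)\ge a_2|u|^s$

*for all $x$ and $u$. Then (3.1) has a nonzero weak solution in $W^{1,p}(\mathbb R^n)^2$.*

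**Remark 3.3:** No convexity or symmetry of $F$ is assumed. For $p\ne2$, the derivative of the functional below is not weakly sequentially continuous along $E_2$. To see this, let $\psi$ be a smooth periodic function for which $|\psi'|^{p-2}\psi'$ has nonzero mean, and let $0\ne\zeta\in C_0^\infty(\mathbb R^n)$. Then $w_m=m^{-1}\zeta(x)\psi(mx_1)$ is weakly null, while $\Delta_pw_m$ tends weakly to a nonzero multiple of $\partial_1(|\zeta|^{p-2}\zeta)$.

**Proof of Theorem 3.2:** Write $\|v\|^p=\int(|\nabla v|^p+|v|^p)\,dx$. Let $E=W^{1,p}(\mathbb R^n)^2$, with $\|u\|^p=\|v\|^p+\|w\|^p$, and let $E_1=\{w=0\}$ and $E_2=\{v=0\}$. The functional
$$f(u)=\frac1p\big(\|v\|^p-\|w\|^p\big)-\int F(x,u)\,dx$$
is $C^1$ on $E$, and its critical points are the weak solutions of (3.1).

Since $F\ge0$, condition $(f_3)$ follows from weak lower semicontinuity of the norm, local compactness of the Sobolev embedding, and Fatou's lemma. The hypotheses give $F\le a_1|u|^s$. Hence $f(v,0)\ge\|v\|^p/p-C\|v\|^s$, and $f\ge\alpha>0$ on $S$ for small $\rho$. For $e=(e_0,0)$ of norm $1$, $r\ge0$ and any $w$,
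$$f(re_0,w)\le\frac{r^p}p-\frac{a_2}\nu\,r^s\int|e_0|^s\,dx .$$
So $(f_1)$ holds with $r_2=\infty$ and $r_1$ large. Theorem 0.1 (b) provides a Cerami sequence $u_m=(v_m,w_m)$ at a level $c>0$.

We have
$$c+o(1)=f(u_m)-\tfrac1pf'(u_m)u_m=\int\big(\tfrac1pF_u(x,u_m)\cdot u_m-F(x,u_m)\big)\,dx.$$
By $(F_1)$ and $(F_2)$, the last integrand lies between $(\frac1p-\frac1\nu)a_2|u_m|^s$ and $\frac{a_1}p|u_m|^s$. Thus, for large $m$, $\int|u_m|^s\,dx$ is bounded above and bounded away from $0$. Since $f'(u_m)(v_m,-w_m)\to0$,
$$\|u_m\|^p\le a_1\int|u_m|^s\,dx+o(1),$$
and $(u_m)$ is bounded in $E$.

By a lemma of Lions [19, Lemma I.1], a bounded sequence in $W^{1,p}(\mathbb R^n)$ tends to $0$ in $L^s$ if its $L^p$ norms over unit balls tend to $0$ uniformly. Our sequence does not tend to $0$ in $L^s$. Translations by elements of $\mathbb Z^n$ preserve $f$ and the norm. After such translations and passage to a subsequence, we may therefore assume that $u_m\rightharpoonup u=(v,w)\ne0$.

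Let $0\le\zeta\in C_0^\infty(\mathbb R^n)$, and apply $f'(u_m)$ to the bounded sequence $(\zeta(v_m-v),0)$. Since $v_m\to v$ in $L^p_{\rm loc}$ and in $L^s_{\rm loc}$, we obtain
$$\int\zeta\,|\nabla v_m|^{p-2}\nabla v_m\cdot\nabla(v_m-v)\,dx\to0 .$$
By convexity of $|\cdot|^p$, it follows that
$$\limsup\int\zeta|\nabla v_m|^p\,dx\le\int\zeta|\nabla v|^p\,dx.$$
Uniform convexity of $L^p$ now gives $\zeta^{1/p}\nabla v_m\to\zeta^{1/p}\nabla v$ in $L^p$. The same argument applies to $w_m$, so $u_m\to u$ in $W^{1,p}_{\rm loc}$. Consequently $f'(u)$ vanishes on $C_0^\infty(\mathbb R^n)^2$, and by density $f'(u)=0$. ∎
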